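# What Does an Adversary Cost? The Bitrate of Norm-Constrained Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Bitrate-Constrained DRO restricts its adversary to means of distributions within KL divergence $\gamma$ of a data-independent prior. Its guarantees depend on $\gamma$, while one of its implemented adversaries is a norm-constrained neuron $x\mapsto\phi(\langle\theta,x\rangle)$ with $\|\theta\|\le B$. We determine the bitrate that such neurons need under the best possible prior. It is bounded independently of the dimension, for every $B$, if and only if the link $\phi:\mathbb R\to(0,1)$ is locally in the Besov space $B^2_{\infty,1}$. The same condition characterizes the links that preserve all bitrate-constrained classes, and even some $C^2$ links fail it. For rescaled ReLU neurons in dimension $d$ with tolerance $\epsilon$, the bitrate has order $\min(1/\epsilon,\sqrt d)$. For every continuous link we also find the exact leading constant as $B\to\infty$: Gaussian weight noise with a random variance is asymptotically optimal among all priors and posteriors. For the sigmoid, this constant lies between $0.196$ and $0.214$.

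## 1 Introduction

Distributionally robust optimization (DRO) trains a learner against an adversary that re-weights the data. An unrestricted adversary can concentrate on mislabeled points, which makes the solution pessimistic. Setlur et al. (2023) address this with Bitrate-Constrained DRO (BR-DRO). Its adversary plays the mean of a distribution over weighting functions, and that distribution must have KL divergence at most $\gamma$ from a fixed prior. The radius $\gamma$ then controls the error in estimating the worst risk.

One implementation of BR-DRO uses an $\ell_2$-penalized linear layer followed by a sigmoid. It is justified by noting that a Gaussian centered at $\theta$ has divergence proportional to $\|\theta\|^2$ from a centered Gaussian (Setlur et al., 2023, Appendix A.3). That calculation averages *parameters*, whereas the bitrate-constrained class averages *functions*. Averaging a neuron over noisy weights changes its link, and shrinking the noise to undo the change sends the divergence to infinity. A different prior might avoid the problem, since a prior need not be supported on neurons at all. This leads to our question: *When is a norm-constrained adversary bitrate-constrained, and at what bitrate?*

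The answer depends on the fine structure of the link. A detail of amplitude $a$ at scale $t$ costs about $aB^2/t^2$ nats, these costs add over dyadic scales, and no prior can avoid them.

Our main contribution is a proof of this rule for continuous links (Theorem 5.1). It yields a characterization of the links with dimension-free bitrate, together with a composition rule that extends to deep networks (Theorem 5.2). We then identify the exact asymptotic bitrate (Theorem 5.3), and give matching bounds in every large dimension for ReLU and its powers (Theorem 5.4).

## 2 Related Work

**Constrained adversaries.** Setlur et al. (2023) prove a generalization bound for every bitrate-constrained class. For particular adversaries, they assume that a suitable prior exists. We study when such a prior exists for neurons, and how large its radius must be.

**PAC-Bayes for deterministic predictors.** Gaussian weight perturbation goes back to Langford & Shawe-Taylor (2002). At a single noise level it approximates a Lipschitz neuron within $\epsilon$ at cost $O(B^2/\epsilon^2)$. Germain et al. (2009) use the exact representation of the erf link as an average of halfspaces. The closest upper bounds are those of Biggs & Guedj (2022), who represent shallow erf and GELU networks exactly as means. Lemire Paquin et al. (2026) bound the error of derandomization through smoothness. These works analyze particular posteriors, while our lower bounds hold for all of them. Livni & Moran (2020) prove a different limitation of PAC-Bayes, concerning thresholds on the line.

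**Communicating inner products.** Bitrate is close to one-way expected communication with shared randomness (Harsha et al., 2010). In that model Regev & Toner (2009) simulate a linear function of an inner product exactly with constant communication. The closest lower bound is that of Hadar et al. (2019), who determine the cost of estimating a Gaussian correlation. We borrow their family of hard inputs. Their Fisher information bounds control the slope of a link, which is finite for ReLU. We need to control its behavior at every scale.

**Debiasing and Gaussian analysis.** Sampling a random term of a telescoping series is the debiasing idea of McLeish (2011) and Rhee & Glynn (2015). Our composition rule is a nonadaptive Bernoulli factory. Nacu & Peres (2005) and Holtz et al. (2011) connect such factories to smoothness through Bernstein polynomials. Their converse results assume access to coin tosses only, whereas our posterior knows $\theta$. Our lower bounds use complex hypercontractivity (Weissler, 1979; Epperson, 1989) and the Föllmer drift (Föllmer, 1985; Lehec, 2013). Freezing that drift to obtain a mixture of Gaussian translates follows Eldan (2018).

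## 3 Preliminaries

**Notation.** Logarithms are natural. Positive constants $c,C$ are absolute unless stated otherwise. The variable $N$ is an independent standard normal, with distribution function $\Phi$. For functions, $\|\cdot\|$ is the supremum norm. We fix the label and write $\langle\ell,w\rangle_P=\mathbb E_P[\ell w]$.

**Bitrate-constrained classes.** A prior $\Pi$ is a distribution over functions $w:\mathcal X\to[0,1]$, given through a jointly measurable parametrization. Following Setlur et al. (2023), let
$$\mathcal W_\Pi(\gamma)=\{\mathbb E_{w\sim\delta}[w]:\ \mathrm{KL}(\delta\|\Pi)\le\gamma\}.$$
This set is convex. The adversary maximizes $\langle\ell,w\rangle_P$ over it, where $\ell$ is the learner's loss minus a threshold. On the unit ball of $\mathbb R^d$, a continuous link $\phi:\mathbb R\to[0,1]$ defines the class
$$\mathcal N_d(\phi,B)=\{x\mapsto\phi(\langle\theta,x\rangle):\ \|\theta\|_2\le B\}.$$

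**Definition 3.1 (bitrate of a neuron).** The class $\mathcal W_\Pi(\gamma)$ *$\epsilon$-covers* a class $\mathcal F$ if, for every distribution $P$ and every measurable $\ell:\mathcal X\to[-1,1]$,
$$\sup_{f\in\mathcal F}\langle\ell,f\rangle_P\le\sup_{w\in\mathcal W_\Pi(\gamma)}\langle\ell,w\rangle_P+\epsilon .$$
Let $\gamma_d(\phi,B,\epsilon)$ be the infimum of the radii at which some prior $\epsilon$-covers $\mathcal N_d(\phi,B)$. Let $\gamma_\infty=\sup_d\gamma_d$.

Our lower bounds use only this condition. Our upper bounds give uniform approximation of every neuron, and exact containment when $\epsilon=0$.

**Definition 3.2 (roughness).** For an interval $I$, let
$$\omega_k(\phi,t;I)=\sup\{|\Delta_h^k\phi(u)|:\ 0<h\le t,\ [u,u+kh]\subset I\},$$
where $\Delta_h\phi(u)=\phi(u+h)-\phi(u)$. We write $\omega_k(t)$ when $I=\mathbb R$. Set
$$S_I(\phi,\epsilon)=\int_0^\infty\big(\omega_3(\phi,t;I)-\epsilon\big)_+\,\frac{dt}{t^3}.$$

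The quantity $S_I(\phi,0)$ is the usual seminorm of $B^2_{\infty,1}(I)$. On a compact interval it is finite whenever $\phi''$ is Hölder continuous.

## 4 Posteriors with Random Variance

We begin with the posteriors behind our upper bounds for neurons. They perturb the weights at a random noise level, and then apply a link chosen for that level.

**Definition 4.1 (Gaussian mixture).** A *Gaussian mixture* is a function
$$g(u)=\mathbb E\,\psi(A,Au+N),$$
where $A\ge0$ is random and $\psi$ is measurable with values in $[0,1]$. The *energy* of this representation is $\frac12\mathbb EA^2$. Let $\Gamma(\phi,\epsilon)\in[0,\infty]$ be the infimum of the energy over mixtures with $\|g-\phi\|\le\epsilon$.

**Lemma 4.2 (cost of a mixture).** For such a $g$, there is a prior with $\mathcal N_d(g,B)\subset\mathcal W_\Pi(\gamma)$, where
$$\gamma=\mathbb E\,\tfrac d2\log\big(1+A^2B^2/d\big)\le\tfrac12B^2\,\mathbb EA^2.$$

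**Why randomize the variance?** Resolving scale $t$ costs about $B^2/t^2$. A kink has amplitude only $t$ at that scale, so it suffices to resolve the scale with probability about $t$. Summing over dyadic $t\ge\epsilon$ gives $B^2/\epsilon$ in place of $B^2/\epsilon^2$. The next lemma does this for any link while keeping all weights in $[0,1]$.

**Lemma 4.3 (multiscale mixture).** Let $\phi$ take values in $[\kappa,1-\kappa]$, where $\kappa>0$. Let $t_j=2^{-j}t_0$ and $0\le J\le\infty$, and suppose that
$$\omega_2(t_0)+\sum_{j<J}\omega_3(t_j)\le c_0\kappa$$
for a small absolute constant $c_0$. Then there is a mixture $g$ with $A\in\{1/t_j:j\le J\}$ and
$$\Pr(A=1/t_j)\le224\,\omega_3(t_{j-1})\quad(j\ge1),\qquad\|g-\phi\|\le8\,\omega_3(t_J).$$
If $J=\infty$, then $g=\phi$.

A bounded link can be moved into $[\kappa,1-\kappa]$ by an increasing affine map. This does not change the parameter $\theta$ that the adversary selects.

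## 5 Theoretical Analysis

We now compare these posteriors with all others. We first bound the bitrate of a general link, then find its leading constant, and finally track the dimension. All proofs are in Appendix A.

**Theorem 5.1 (bitrate and roughness).** For every continuous $\phi:\mathbb R\to[0,1]$, $B>0$ and $\epsilon\ge0$,
$$\gamma_\infty(\phi,B,\epsilon)\ge cB^2\,S_{[-B/2,B/2]}(\phi,8\epsilon)-1.$$
If $\phi$ takes values in $[\kappa,1-\kappa]$ and $\epsilon\le c\kappa$, then
$$\gamma_\infty(\phi,B,\epsilon)\le C\kappa^{-1}B^2\,S_{\mathbb R}(\phi,\epsilon/16).$$

Informally, the lower bound holds because $L$ nats of information about $\theta$ produce a response that is analytic at scale $L^{-1/2}$ in the correlation between $\theta$ and $x$. Each scale of the link must therefore be paid for separately.

**Which links preserve a bitrate constraint?** Rademacher complexity is preserved, up to a constant, by every Lipschitz link. Bitrate requires more.

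**Theorem 5.2 (characterization).** For continuous $\phi:\mathbb R\to(0,1)$, the following are equivalent.

- (a) $S_I(\phi,0)<\infty$ for every compact interval $I$.
- (b) $\gamma_\infty(\phi,B,0)<\infty$ for every $B$.
- (c) For every $B$ there is $K<\infty$ with the following property. For every prior $\Pi$ on any domain, there is a prior $\Pi'$ such that, for all $\gamma$,
$$f\in\mathcal W_\Pi(\gamma)\implies\phi\big(B(2f-1)\big)\in\mathcal W_{\Pi'}(K\gamma).$$

A link equal to $\frac12+u_+^2/\log(1/|u|)$ near zero can be $C^2$, yet it fails (a). Indeed, its modulus is at least $t^2/\log(1/t)$ for small $t$.

**The exact constant.** For large norms, the optimization over all priors in all dimensions reduces to the scalar problem of Definition 4.1.

**Theorem 5.3 (random-variance Gaussians are optimal).** For every continuous $\phi:\mathbb R\to[0,1]$ and every $\epsilon\ge0$,
$$\lim_{B\to\infty}\frac{\gamma_\infty(\phi,B,\epsilon)}{B^2}=\sup_{B>0}\frac{\gamma_\infty(\phi,B,\epsilon)}{B^2}=\Gamma(\phi,\epsilon).$$

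**Special case of ReLU powers.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-\sqrt2,\sqrt2]$. For $0<s\le2$, let $\phi_s(u)=\frac12+\frac18\chi(u)u_+^s$.

**Theorem 5.4 (finite dimension).** Let $B\ge1$ and $m=\min(\epsilon^{-1/s},\sqrt d/B)$, with $0^{-1/s}=\infty$. If $m\ge m_0$, then
$$\gamma_d(\phi_s,B,\epsilon)\asymp\begin{cases}B^2m^{2-s},&0<s<2,\\ B^2\log m,&s=2.\end{cases}$$
Here $m_0$ and the implied constants depend only on $s$ and $\chi$.

## 6 Examples

### 6.1 Is the sigmoid adversary of BR-DRO bitrate-constrained?

It is. A logistic variable has the law of $2K_0N$, where $K_0$ has the Kolmogorov distribution (Andrews & Mallows, 1974). So the sigmoid is a mixture with $A=1/(2K_0)$ and $\psi(a,y)=\mathbf 1\{y>0\}$. The series
$$\Pr(K_0\le x)=\frac{\sqrt{2\pi}}x\sum_{k\ge1}e^{-(2k-1)^2\pi^2/(8x^2)}$$
gives $\mathbb EK_0^{-2}=\int_0^\infty2x^{-3}\Pr(K_0\le x)\,dx=14\zeta(3)/\pi^2$.

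Conversely, every mixture is Lipschitz with constant $\mathbb EA/\sqrt{2\pi}$, by the total variation distance between shifted normals. Hence $\Gamma(\phi,0)\ge\pi\|\phi'\|^2$, and
$$0.196<\frac{\pi}{16}\le\Gamma(\text{sigmoid},0)\le\frac{7\zeta(3)}{4\pi^2}<0.214 .$$
The same argument gives $\Gamma(\Phi,0)=\frac12$.

### 6.2 What happens with ReLU?

The generalization bound of Setlur et al. (2023, Theorem 5.1) has a term of order $\sqrt{\gamma/n}$ for $n$ samples. Using an $\epsilon$-cover adds a bias of order $\epsilon$. For large $n$ and $d$, Theorem 5.4 gives
$$\inf_{\epsilon\ge0}\Big(\epsilon+\sqrt{\gamma_d(\phi_1,1,\epsilon)/n}\Big)\asymp\min\big(n^{-1/3},\,d^{1/4}n^{-1/2}\big).$$
The same neurons have Rademacher complexity $O(n^{-1/2})$. In high dimension, this route to a guarantee therefore loses a factor $n^{1/6}$ under every prior.

### 6.3 Are deep adversaries bitrate-constrained?

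Let $\phi$ satisfy Theorem 5.2(a). Take first-layer units from $\mathcal N_d(\phi,B)$. Let each later unit be $\phi(\sum_kc_k(2f_k-1))$, where the $f_k$ come from the previous layer and $\|c\|_1\le B$.

Mixing a prior equally with its image under $w\mapsto1-w$ adds all complements at an extra cost of $\log2$. Convex combinations are free. By Theorem 5.2(c), each layer therefore changes the radius from $\gamma$ to at most $K(\gamma+\log2)$. Networks of depth $L$ have bitrate at most $C(\phi,B)^L$, for all widths and input dimensions.

## 7 Conclusion

Norm constraints imply dimension-free bitrate constraints exactly when the link is locally in $B^2_{\infty,1}$. This justifies the sigmoid adversary of BR-DRO and rules out the same justification for ReLU. For large norms, Gaussian noise with a random variance attains the optimal bitrate.

**Limitations.** The two bounds in Theorem 5.1 use different intervals and tolerances that differ by a constant factor. We do not evaluate $\Gamma$ exactly for the sigmoid. Our lower bounds require one prior to serve all source distributions. We also do not analyze the information bottleneck variant of BR-DRO, which penalizes a latent code for each input.

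## A Omitted Proofs

We first collect the cited results and one elementary identity. The proofs then follow in the order of the statements.

Let $\mu$ be the standard Gaussian measure on $\mathbb R^d$. For a probability density $p$ with respect to $\mu$, write $\mathrm{Ent}(p)=\int p\log p\,d\mu$.

**Fact A.1 (DeVore & Lorentz, 1993, Chapters 2, 6 and 10).**

1. For bounded continuous $\phi$ on $\mathbb R$, we have $\omega_k(\lambda t)\le(1+\lambda)^k\omega_k(t)$ and Marchaud's inequality $\omega_2(t)\le Ct^2\int_t^\infty\omega_3(r)r^{-3}dr$.
2. For $H\in C[0,1]$ and $0<t\le1$, some $H_t\in C^3[0,1]$ satisfies $\|H-H_t\|+t^3\|H_t'''\|\le C\omega_3(H,t;[0,1])$.
3. For $H\in C^3[0,1]$ and $\lambda\ge1$, we have $\|H''\|\le C(\lambda^2\|H\|+\lambda^{-1}\|H'''\|)$.
4. The operator $\mathsf B_nH(y)=\mathbb EH(\mathrm{Bin}(n,y)/n)$ satisfies $\|H-\mathsf B_nH\|\le\|H''\|/(8n)$ and $\|(\mathsf B_nH)'''\|\le\|H'''\|$.

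**Fact A.2 (Weissler, 1979; Epperson, 1989).** Let $T_z$ multiply Hermite polynomials of degree $n$ by $z^n$. For $1<q\le2$ and $\zeta\in\mathbb C$, put $|\zeta|_q^2=(q-1)(\Re\zeta)^2+(\Im\zeta)^2$. If $|z\zeta|_q\le|\zeta|_q$ for all $\zeta$, then $T_z$ is a contraction of $L^q(\mu)$.

Since $|i\zeta|_q\le(q-1)^{-1/2}|\zeta|_q$, the hypothesis holds whenever
$$|\Re z|+(q-1)^{-1/2}|\Im z|\le1.\tag{1}$$

**Fact A.3 (Föllmer, 1985; Lehec, 2013).** Let $p$ be a bounded density. Let $(Y_s)_{s\le1}$ have density $p(Y_1)$ with respect to Wiener measure. Then $dY_s=d\beta_s+b_s\,ds$, where, in the filtration of $Y$:

- $\beta$ is a Brownian motion;
- $(b_s)_{s<1}$ is a martingale with $\frac12\int_0^1\mathbb E|b_s|^2ds=\mathrm{Ent}(p)$.

Moreover, the law of a Brownian motion with any adapted drift $(u_s)$ has divergence at most $\frac12\mathbb E\int|u_s|^2ds$ from Wiener measure.

**A mixing identity.** Let $g_0$ take values in $[\kappa/2,1-\kappa/2]$, where $\kappa\le\frac12$. Let $a_j=\|g_j\|$ and suppose that $a=\sum_{j\ge1}a_j\le\kappa/2$. Omitting zero terms, define
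$$\alpha_0=1-2a,\quad\psi_0=\frac{g_0-a}{1-2a},\qquad\alpha_j=2a_j,\quad\psi_j=\frac{g_j+a_j}{2a_j}\quad(j\ge1).$$
Then $\alpha$ is a probability vector and $0\le\psi_j\le1$. For any Markov operators $M_j$,
$$\sum_{j\ge0}M_jg_j=\sum_{j\ge0}\alpha_jM_j\psi_j.\tag{2}$$

### A.1 Proof of Lemma 4.2

Parametrize weighting functions by $(A,z,N)$, with $z\in\mathbb R^d$, through
$$w(x)=\psi\big(A,\ \langle z,x\rangle+\sqrt{1-|x|^2}\,N\big).$$
The pair $(A,N)$ has the same law under the prior and the posterior. Given $A$, the prior draws $z$ with mean $0$ and covariance $\tau I$, where $\tau=1+A^2B^2/d$. The posterior for $\theta$ draws $z$ with mean $A\theta$ and covariance $I$.

Under the posterior, given $A$, the second argument of $\psi$ is normal with mean $A\langle\theta,x\rangle$ and variance $1$. So the mean of $w(x)$ is $g(\langle\theta,x\rangle)$. Given $A$, the divergence is
$$\tfrac12\Big(\frac{d+A^2|\theta|^2}{\tau}-d+d\log\tau\Big)\le\tfrac d2\log\tau .$$
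Averaging over $A$ finishes the proof. ∎

### A.2 Proof of Lemma 4.3

Let $G_t\phi(u)=\mathbb E\phi(u+tN)$, and define the commuting operators
$$R_t=3\,\mathrm{Id}-3G_{\sqrt3t}+G_{\sqrt8t},\qquad Q_t=G_tR_t=3G_t-3G_{2t}+G_{3t}.$$
The operator $R_t$ has norm at most $7$. Since $Q_t\phi-\phi=\mathbb E\Delta^3_{tN}\phi$,
$$\|Q_t\phi-\phi\|\le\mathbb E(1+|N|)^3\,\omega_3(t)\le8\,\omega_3(t).$$
By the symmetry of $N$, we have $\|G_t\phi-\phi\|\le C\omega_2(t)$, and hence $\|R_t\phi-\phi\|\le C\omega_2(t)$. Commutativity gives
$$Q_t\phi-Q_{2t}\phi=G_t\big[R_t(\phi-Q_{2t}\phi)-G_{\sqrt3t}R_{2t}(\phi-Q_t\phi)\big].$$
For $j\ge1$, let $g_j$ be the bracket at $t=t_j$. Then $\|g_j\|\le112\,\omega_3(t_{j-1})$. With $g_0=R_{t_0}\phi$, telescoping gives
$$\sum_{j\le J}G_{t_j}g_j=Q_{t_J}\phi .$$
When $J=\infty$, the sum is $\phi$, because $\omega_3(t_j)\to0$. For small $c_0$ the hypotheses of (2) hold. Apply it, and take $A=1/t_j$ with probability $\alpha_j$ and $\psi(1/t_j,y)=\psi_j(t_jy)$. ∎

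### A.3 Proof of Theorem 5.1

**Upper bound.** Put $\eta=\epsilon/16$ and take any finite $S>S_{\mathbb R}(\phi,\eta)$. Let $t_0^2=c_1\kappa/S$. Let $J$ be the first index with $\omega_3(t_J)\le2\eta$, or $\infty$ if there is none.

For $j<J$ we have $\omega_3(t_j)\le2(\omega_3(t_j)-\eta)$. Integrating over the intervals $[t_j,2t_j]$ gives
$$\sum_{j<J}\omega_3(t_j)\,t_j^{-2}\le6S .$$
In particular $\sum_{j<J}\omega_3(t_j)\le6St_0^2$. Marchaud's inequality gives $\omega_2(t_0)\le C(St_0^2+\eta)$. So Lemma 4.3 applies when $c_1$ and $\epsilon/\kappa$ are small. Its mixture is within $16\eta=\epsilon$ of $\phi$ and has energy at most $\frac12t_0^{-2}+CS\le CS/\kappa$. Now apply Lemma 4.2.

**Lower bound.** The proof has two parts:

- reduce an arbitrary prior to Gaussian correlation curves;
- bound the roughness of each curve by an entropy.

Let $U,X$ be jointly Gaussian vectors, each with law $\mu$, with cross-covariance $\rho I$. For a bounded density $p$ and a measurable $v:\mathbb R^d\to[0,1]$, put
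$$F_{p,v}(\rho)=\mathbb E[p(U)v(X)]=\int v\,T_\rho p\,d\mu .$$
Also put
$$r=\frac{\langle U,X\rangle}{|U||X|},\qquad e_d=\sup_{|\rho|\le1/2}|\mathbb E\phi(Br)-\phi(B\rho)|.$$

Let $D$ be the deviation of $(|U|^2,|X|^2,\langle U,X\rangle)/d$ from its mean $(1,1,\rho)$. Then $\mathbb E|D|^2\le C/d$. The variable $r$ is bounded, and it is a smooth function of $D$ near $0$. So $r-\rho$ is $O(|D|)$, and it equals a linear function of $D$ up to $O(|D|^2)$. Uniformly in $\rho$, this gives
$$\mathbb E(r-\rho)^2\le C/d,\qquad|\mathbb Er-\rho|\le C/d.\tag{3}$$
In particular, $e_d\to0$ for fixed $\phi$ and $B$.

**Lemma A.4 (reduction).** Suppose that $\mathcal W_\Pi(\gamma)$ $\epsilon$-covers $\mathcal N_d(\phi,B)$, and let $\xi>0$. There is a random pair $(p,v)$ as above with $\mathbb E\,\mathrm{Ent}(p)\le\gamma$ and
$$|\mathbb EF_{p,v}(\rho)-\phi(B\rho)|\le\epsilon+e_d+\xi\qquad(|\rho|\le\tfrac12).$$

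*Proof.* Let $\sigma$ be the uniform measure on the unit sphere. We claim that every neuron $f$ lies in the $L^2(\sigma)$ closure of the convex set $\mathcal W_\Pi(\gamma)+\{e:|e|\le\epsilon\}$. Otherwise, separation gives $g$ with $\int|g|\,d\sigma=1$ and
$$\int gf\,d\sigma>\sup_{w\in\mathcal W_\Pi(\gamma)}\int gw\,d\sigma+\epsilon .$$
This contradicts Definition 3.1 for $P=|g|\sigma$ and $\ell=\operatorname{sign}g$.

Partition the sphere into small cells $E_1,\dots,E_n$ of positive measure. By uniform continuity, we can do so with neurons $f_i$ satisfying $|\phi(B\langle u,x\rangle)-f_i(x)|\le\xi/2$ for all $u\in E_i$ and $|x|\le1$. By the claim, there are posteriors $\delta_i$ with $\mathrm{KL}(\delta_i\|\Pi)\le\gamma$ whose means $\bar w_i$ satisfy
$$\sum_i\int(|\bar w_i-f_i|-\epsilon)_+\,d\sigma\le\xi/2 .$$

Draw $w$ from $\bar\delta=\sum_i\sigma(E_i)\delta_i$. Let $i(y)$ be the cell containing $y/|y|$, and set
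$$p(y)=\frac{d\delta_{i(y)}}{d\bar\delta}(w),\qquad v(y)=w(y/|y|).$$
Almost surely, $p$ is a bounded probability density. Moreover,
$$\mathbb E\,\mathrm{Ent}(p)=\sum_i\sigma(E_i)\mathrm{KL}(\delta_i\|\bar\delta)\le\sum_i\sigma(E_i)\mathrm{KL}(\delta_i\|\Pi)\le\gamma .$$
Finally, $\mathbb EF_{p,v}(\rho)=\mathbb E\,\bar w_{i(U)}(X/|X|)$. Since $X/|X|$ has law $\sigma$, this is within $\epsilon+\xi$ of $\mathbb E\phi(Br)$. ∎

**Lemma A.5 (entropy controls roughness).** In every dimension,
$$S_{[-1/2,1/2]}(F_{p,v},0)\le C(1+\mathrm{Ent}(p)).$$

*Proof.* Split $p$ into $p_0=p\,\mathbf 1\{\log p\le1\}$ and $p_k=p\,\mathbf 1\{2^{k-1}<\log p\le2^k\}$ for $k\ge1$. The masses $m_k=\int p_k\,d\mu$ satisfy
$$\sum_k2^km_k\le1+2\int p(\log p)_+\,d\mu\le2+2\,\mathrm{Ent}(p).$$

Fix $k$. Let $q=1+2^{-k}$ and $a_k=\|p_k\|_{L^q(\mu)}$. Since $p_k^{q-1}\le e$, we have $a_k\le e\,m_k^{1/q}$. Considering separately $m_k\ge e^{-2^k}$ and $m_k<e^{-2^k}$ gives $m_k^{1/q}\le e(m_k+e^{-2^k})$. Therefore
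$$\sum_k2^ka_k\le C(1+\mathrm{Ent}(p)).\tag{4}$$

The function $F_k(z)=\int v\,T_zp_k\,d\mu$ is analytic for $|z|<1$, by its Hermite expansion. By Fact A.2, $|F_k|\le a_k$ on the region (1). This region contains the disc of radius $2^{-k/2}/4$ around each $\rho\in[-\frac12,\frac12]$. Cauchy's estimate gives $|F_k'''(\rho)|\le C2^{3k/2}a_k$, so
$$\omega_3(F_k,t;[-\tfrac12,\tfrac12])\le Ca_k\min(1,2^{3k/2}t^3).$$
The integral of this bound against $t^{-3}dt$ is at most $C2^ka_k$. Sum over $k$ and use (4). ∎

To finish, take $\gamma>\gamma_d(\phi,B,\epsilon)$ and apply Lemma A.4. On $I=[-\frac12,\frac12]$,
$$\big(\omega_3(\phi(B\,\cdot),t;I)-8(\epsilon+e_d+\xi)\big)_+\le\mathbb E\,\omega_3(F_{p,v},t;I).$$
Integrate against $t^{-3}dt$, apply Lemma A.5, and rescale $t$ by $B$. Letting $\xi\downarrow0$ and $\gamma\downarrow\gamma_d$ gives
$$B^2\,S_{[-B/2,B/2]}\big(\phi,8(\epsilon+e_d)\big)\le C\big(1+\gamma_d(\phi,B,\epsilon)\big).\tag{5}$$
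The lower bound follows from Fatou's lemma as $d\to\infty$. ∎

### A.4 Proof of Theorem 5.2

**(b) implies (a).** This is the lower bound of Theorem 5.1.

**(c) implies (b).** Take a smooth link with values in $[\frac18,\frac78]$ that equals $\frac12+\frac u4$ on $[-1,1]$ and is constant outside a compact set. Its roughness is finite. The upper bound in Section A.3 therefore places all functions $\frac12+\frac14\langle\theta,x\rangle$ with $|\theta|\le1$ in one class $\mathcal W_\Pi(C)$, with $C$ independent of $d$. Apply (c) with $2B$ in place of $B$.

**(a) implies (c).** Let $H(y)=\phi(B(2y-1))$ on $[0,1]$. Its values lie in $[\kappa,1-\kappa]$ for some $\kappa>0$. For $\lambda\ge1$, call $g\in C^3[0,1]$ an *$(a,\lambda)$-atom* if $\|g\|\le a$ and $\|g'''\|\le a\lambda^3$. Its *cost* is $a\lambda^2$.

By Fact A.1(2),
$$H=H_1+\sum_{j\ge0}(H_{2^{-j-1}}-H_{2^{-j}}).$$
The first term is an atom with $\lambda=1$. The $j$th term of the sum is a $(C\omega_3(H,2^{-j};[0,1]),\,2^j)$-atom. By (a), the total cost is finite.

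Let $g$ be an $(a,\lambda)$-atom. By Fact A.1(3) and (4), some $n\le C\lambda^2$ satisfies
$$\|g-\mathsf B_ng\|\le a/32,\qquad\|(g-\mathsf B_ng)'''\|\le2a\lambda^3 .$$
So $g-\mathsf B_ng$ is an $(a/32,4\lambda)$-atom, which has half the cost. Iterating this step on every atom yields an expansion
$$H=\sum_i\mathsf B_{n_i}g_i,\qquad\sum_in_i\|g_i\|<\infty .$$

Collect finitely many terms into a polynomial $R$, so that the remaining terms satisfy $\sum\|g_i\|\le\kappa/4$. Then $R$ takes values in $[3\kappa/4,1-3\kappa/4]$. The operators $\mathsf B_n$ preserve the polynomials of degree at most $\deg R$ and converge to the identity on that space. So for large $n_0$ we can write $R=\mathsf B_{n_0}g_0$, with $g_0$ taking values in $[\kappa/2,1-\kappa/2]$. Identity (2) now gives
$$H=\sum_i\alpha_i\mathsf B_{n_i}\psi_i,\qquad0\le\psi_i\le1,\qquad K:=\sum_i\alpha_in_i<\infty .$$

Define $\Pi'$ as follows. Draw $i\sim\alpha$, independent functions $w_1,\dots,w_{n_i}\sim\Pi$, and independent uniform variables $V_k\in[0,1]$. Output
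$$x\mapsto\psi_i\Big(\frac1{n_i}\sum_k\mathbf 1\{V_k\le w_k(x)\}\Big).$$
For $f=\mathbb E_\delta[w]$, let the posterior draw the $w_k$ from $\delta$ instead. At each $x$, the indicators are then independent with mean $f(x)$, so the posterior mean is $H(f(x))$. By the chain rule, the divergence is $K\cdot\mathrm{KL}(\delta\|\Pi)$. ∎

### A.5 Proof of Theorem 5.3

Lemma 4.2 gives $\gamma_\infty\le B^2\Gamma$ for every $B$. For the converse, we show that every correlation curve is close to a Gaussian mixture near $\rho=0$.

**Lemma A.6 (freezing the drift).** Let $(p,v)$ be a random pair with $\mathbb E\,\mathrm{Ent}(p)\le\gamma$. Let $0<\eta\le\frac12$ and $h=\eta/n$ for a positive integer $n$. There is a Gaussian mixture $g$ of energy at most $\gamma/(1-\eta)$ with
$$|\mathbb EF_{p,v}(\rho)-g(\rho)|\le h\sqrt{\gamma/\eta}\qquad(\rho^2\le h).$$

*Proof.* Given $(p,v)$, run the process of Fact A.3. Let $V(s)=\mathbb E|b_s|^2$, where the expectation includes the pair. Since $b$ is a martingale, $V$ is nondecreasing and $\mathbb E|b_t-b_s|^2=V(t)-V(s)$ for $s\le t$. Since $\int_0^1V\le2\gamma$,
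$$V(\eta)\le\frac{2\gamma}{1-\eta}\le4\gamma .$$

Draw $s$ independently and uniformly from $\{0,h,\dots,\eta-h\}$. With an independent $Z\sim\mu$, put
$$g(\rho)=\mathbb E\,v(Z+\rho b_s).$$
This is a Gaussian mixture with $A=|b_s|$. To see this, let $\hat b$ be the direction of $b_s$, chosen arbitrarily if $b_s=0$. Let $Z^\perp$ be the part of $Z$ orthogonal to $\hat b$, and take
$$\psi(a,y)=\mathbb E[v(y\hat b+Z^\perp)\mid A=a].$$
The energy is at most $V(\eta)/2\le\gamma/(1-\eta)$.

At $\rho=0$ the two functions agree. For $0<\rho^2\le h$, with $\rho$ of either sign, let
$$X=(Y_{s+\rho^2}-Y_s)/\rho .$$
Under Wiener measure, $X$ is standard Gaussian and has cross-covariance $\rho I$ with $Y_1$. Under the law of $Y$, therefore, $\mathbb E\,v(X)=\mathbb EF_{p,v}(\rho)$.

Condition on $(p,v,s)$ and on the path up to time $s$. The process $Y_{s+t}-Y_s-tb_s$ is a Brownian motion with drift $b_{s+t}-b_s$. Apply Fact A.3 and data processing to its value at $t=\rho^2$. The expected divergence of the conditional law of $X$ from that of $Z+\rho b_s$ is at most
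$$\frac12\,\mathbb E\int_s^{s+h}|b_t-b_s|^2dt\le\frac h{2n}\sum_{j<n}\big(V(jh+h)-V(jh)\big)\le\frac{2h^2\gamma}\eta .$$
Since $0\le v\le1$, the inequalities of Pinsker and Jensen give the claim. ∎

**Approximating the link.** Take any finite $L>\liminf_{B\to\infty}\gamma_\infty/B^2$, and fix $\eta\in(0,\frac12]$. Choose $B_k\to\infty$ with $\gamma_\infty(\phi,B_k,\epsilon)<LB_k^2$.

For $B=B_k$, choose $d$ with $e_d\le1/B$. Apply Lemmas A.4 and A.6 with
$$\gamma=LB^2,\qquad\xi=1/B,\qquad h=\eta/\lceil B^{3/2}\rceil .$$
The mixture $g_k(u)=g(u/B)$ has energy at most $L/(1-\eta)$. For large $k$ it satisfies
$$|g_k(u)-\phi(u)|\le\epsilon+2/B+hB\sqrt{L/\eta}\qquad(|u|\le B\sqrt h).$$
Since $hB\to0$ and $B\sqrt h\to\infty$, we have $\limsup_k|g_k(u)-\phi(u)|\le\epsilon$ for every $u$.

**Passing to the limit.** Let $\nu_k$ be the law of $A$ in $g_k$, and put $M_k(da,dy)=\psi_k(a,y)\,\nu_k(da)\,dy$. The $\nu_k$ have uniformly bounded second moments. Along a subsequence, $\nu_k\to\nu$ weakly and $M_k\to M$ vaguely. Since $0\le M\le\nu\otimes dy$, the measure $M$ has a density $\psi$ with values in $[0,1]$. Now
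$$g_k(u)=\int\Phi'(y-au)\,M_k(da,dy).$$
The contribution from outside the compact set $\{a\le R,\ |y-au|\le R\}$ is at most $\nu_k(a>R)+\Pr(|N|>R)$. This is small uniformly in $k$ when $R$ is large.

So $g_k$ converges pointwise to the mixture given by $(\nu,\psi)$. That mixture is within $\epsilon$ of $\phi$ everywhere. By lower semicontinuity, its energy is at most $L/(1-\eta)$. Letting $\eta\downarrow0$ gives $\Gamma(\phi,\epsilon)\le L$. ∎

### A.6 Proof of Theorem 5.4

Constants in this proof depend on $s$ and $\chi$. For $s\le1$, the link $\phi_s$ is $s$-Hölder. For $s>1$, its derivative is bounded and $(s-1)$-Hölder. In both cases,
$$\omega_2(t)+\omega_3(t)\le C\min(1,t^s).$$

**Lower bound.** Combine this regularity with (3), using a first-order Taylor expansion when $s>1$. This gives
$$e_d\le C(B^2/d)^{s/2}+CB/d\le Cm^{-s}.$$
Also $\epsilon\le m^{-s}$. For $t\le\frac14$, the third difference on the points $-2t,-t,0,t$ equals $t^s/8$. So (5) gives
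$$1+\gamma_d\ge cB^2\int_{C/m}^{1/4}t^{s-3}\,dt,$$
which has the claimed order once $m\ge m_0$.

**Upper bound.** If $m=\epsilon^{-1/s}$, apply Theorem 5.1 with $\kappa=\frac14$. It gives
$$\gamma_d\le CB^2\int_{c/m}^\infty\min(1,t^s)\,t^{-3}\,dt,$$
which has the claimed order.

If $m=\sqrt d/B$, apply Lemma 4.3 with $J=\infty$ and a small constant $t_0$. The resulting mixture equals $\phi_s$, and Lemma 4.2 gives
$$\gamma_d\le CB^2\sum_{j\ge0}t_j^s\,m^2\log\big(1+(mt_j)^{-2}\big).$$
Each term with $t_j\ge1/m$ is at most $t_j^{s-2}$. These terms sum to $O(m^{2-s})$ when $s<2$, and to $O(\log m)$ when $s=2$. The remaining terms sum to at most
$$Cm^{2-s}\sum_{i\ge0}2^{-is}(i+1)=O(m^{2-s}).\qquad∎$$
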